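# Double Quantile-RK with a Band Narrower than the Corruption

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double quantile randomized Kaczmarz method (dqRK) solves a corrupted system $Ax=b$ by sampling rows whose residuals lie between the $q_0$- and $q$-quantiles. Its known guarantees require the width $q-q_0$ of this band to exceed the fraction $\beta$ of corrupted equations, since otherwise every admissible row may be corrupt. We show that this requirement is necessary when the corruption can change at each iteration, but not when $b$ is fixed. On normalized Gaussian matrices with $q_0\geq 1/2$, dqRK tolerates every fixed corruption with $\beta\leq c(1-q)$, where $c$ is an absolute constant. The band may be arbitrarily narrow, provided the dimension and aspect ratio of $A$ are polynomially large in its inverse width. The condition on $\beta$ is optimal up to the value of $c$, and the convergence rate approaches the corruption-free rate as $\beta/(1-q)\to0$. With dense noise we obtain an error horizon that does not depend on the width.

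## 1 Introduction

The randomized Kaczmarz method (RK) [14] solves an overdetermined system $Ax=b$, with $A\in\mathbb R^{m\times n}$, by projecting onto one randomly chosen equation at a time. A single badly corrupted equation can undo all of its progress. Quantile-RK (qRK) [9, 13] guards against this by discarding the equations with the largest residuals. Battaglia and Ma [1] accelerate qRK by also discarding those with the smallest residuals. In [2] they bound the error horizon of the resulting method, dqRK, under both noise and corruption.

The rows that remain form a band of the residual distribution. Raising the lower edge of the band lengthens the steps, but leaves fewer sound rows to dilute the corrupt ones. The analyses in [1, 2] rest on this dilution and say nothing once the corrupt rows are numerous enough to fill the band. This paper asks:

> Must the band be wider than the corruption?

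### 1.1 Notation

We follow [2]. The rows $a_i$ of $A$ have unit norm, and
$$b=Ax^*+\varepsilon,\qquad \varepsilon=\eta+\xi,\qquad \|\xi\|_0\leq\beta m,$$
where $\eta$ is dense noise and $\xi$ is sparse corruption. The $j$-th largest of $|\varepsilon_1|,\dots,|\varepsilon_m|$ is $\varepsilon_{(j)}$, so $\varepsilon_{(\beta m+1)}\leq\|\eta\|_\infty$. The numbers $q_0m$, $qm$ and $\beta m$ are integers, and
$$w:=q-q_0$$
is the *width* of the band. We write $\sigma_{\max}(A)$ for the largest singular value, and $\sigma_{t,\min}(A)$ for the minimum of $\|A_Ix\|$ over unit vectors $x$ and sets $I$ of $tm$ rows. The average over a finite set $I$ is $\mathbb E_{i\in I}$.

Let $G$ be standard normal, with density $\varphi$ and distribution function $\Phi$. Define $z_t$ by $\mathbb P(|G|\leq z_t)=t$, and set
$$\Gamma:=\frac1w\int_{q_0}^q z_t^2\,dt .$$
The symbols $c$, $C$ and $O(\cdot)$ refer to absolute constants that may change from line to line.

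### 1.2 Background

Given $x_k$, dqRK ranks the rows by increasing $|\langle a_i,x_k\rangle-b_i|$, breaking ties by index. The band $B$ consists of the rows of ranks $q_0m+1,\dots,qm$. The method draws $j$ uniformly from $B$ and sets
$$x_{k+1}=x_k-(\langle a_j,x_k\rangle-b_j)\,a_j .$$

The guarantees of [1, 2] assume $\beta<q_0$, $\beta<1-q$ and $\beta<w$, together with a spectral condition. Put $r=\beta/(1-q-\beta)$. For $\eta=0$, linear convergence is proved in [1, Theorem 2] when
$$\frac{q}{w-\beta}\left(2\sqrt r+r\right)<\frac{1}{\sigma_{\max}^2(A)}\left(\sigma_{q-\beta,\min}^2(A)+\frac{\sigma^2_{q_0-\beta,\min}(A)}{q_0m}\right).\tag{1}$$
An error horizon proportional to $\|\eta\|_\infty^2$ is obtained in [2, Theorem 7] when
$$\frac{q}{w-\beta}\left(\frac{\beta m}{\sigma_{\max}^2(A)}+2r+\frac{4\sqrt{\beta mr}}{\sigma_{\max}(A)}\right)<\frac{\sigma_{q-\beta,\min}^2(A)}{\sigma_{\max}^2(A)}.\tag{2}$$

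## 2 Contributions

We prove that on matrices with nearly Gaussian rows, the fraction of fixed corruptions that dqRK tolerates is of order $1-q$, however small $w$ is (Theorem 1). We also identify two settings in which the width does matter. A fraction $w$ of time-varying corruptions makes dqRK diverge on the same matrices (Proposition 1). A fraction $4w$ of fixed corruptions can trap it forever if the rows are Gaussian only to accuracy $5w$ (Theorem 2).

Section 3 reviews related work. Section 4 states and discusses the results, and Section 5 proves them.

## 3 Related Work

The closest works are [1, 2]. In [1], projecting onto the most violated row below the upper quantile is set aside because that row may be corrupt too often. The lower quantile is introduced as a compromise. Our result shows that in high dimension one can come close to this greedy choice at no cost in the order of the tolerated corruption.

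For qRK, error horizons were proved by Jarman and Needell [10] for random matrices, and by Coria, Haddock and Pacheco [5] for time-varying noise and corruption. Recent work treats streaming systems [3], weights that decrease with the residual [4], and averaging with repeated measurements [12]. Those selection rules have no lower quantile. The usual proof strategy shows that the expected squared error contracts at every step, up to a noise term. As we note after Proposition 1, this is false for dqRK when $\beta\geq w$.

Our proof borrows two ideas. Lemma 2 is an energy-increment argument in the style of the weak regularity lemma of Frieze and Kannan [8]. A related reduction of arbitrary labels on Gaussian covariates to a low-dimensional subspace appears in [7]. Second, the view that the randomness of a stochastic iteration smooths its objective is developed by Kleinberg, Li and Yuan [11]. There, good behavior of the smoothed objective is a hypothesis. Here the smoothing must be derived from steps that may all use corrupted rows.

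## 4 Main results

We use the following deterministic condition on the matrix.

**Definition.** A row-normalized matrix $A$ is *$\delta$-Gaussian* if $\sigma_{\max}^2(A)\leq 2m/n$ and
$$\left|\frac1m\#\{i:\sqrt n\,a_i\in H\}-\mathbb P(g\in H)\right|\leq\delta,\qquad g\sim\mathcal N(0,I_n),$$
for every intersection $H$ of at most four closed half-spaces.

### 4.1 dqRK Error Horizon for Narrow Bands

**Theorem 1** (Narrow-Band Error Horizon). *There are absolute constants $\omega_0,C_0>0$, with $C_0\sqrt{\omega_0}\leq1/4$, for which the following holds. Let $1/2\leq q_0<q<1$, let $0<\omega\leq\omega_0$, and put $\tau=\omega w(1-q)$. Suppose that $n\geq\tau^{-50}$, that $A$ is $\tau^{32}$-Gaussian, and that*
$$\beta\leq\omega(1-q).$$
*Then for all $x^*$, $\varepsilon$, $x_0$ and $k\geq0$, the iterates of dqRK satisfy*
$$\mathbb E\|x_k-x^*\|^2\leq(1+C_0\sqrt\omega)\left(1-(1-C_0\sqrt\omega)\frac{\Gamma}{n}\right)^k\|x_0-x^*\|^2+\frac{C_0z_q^2}{\omega^{5/2}}\;n\,\varepsilon_{(\beta m+1)}^2 .$$

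**Corollary 1.** *Let $q_0,q,\omega,\tau,\beta$ be as in Theorem 1, and let the rows of $A$ be independent and uniform on the unit sphere. If $n\geq\tau^{-50}$ and $m\geq\tau^{-66}n$, then with probability at least $1-3e^{-n}$ the conclusion of Theorem 1 holds for all $x^*$, $\varepsilon$ and $x_0$ simultaneously.*

The noise and corruption may therefore be chosen with full knowledge of $A$, $x^*$, $x_0$ and both quantiles. When $\eta=0$ the last term vanishes and dqRK converges linearly to $x^*$.

The mechanism is as follows. A fixed vector $\varepsilon$ can be appreciably correlated with the rows only along a subspace $U$ of bounded dimension. The component of $x_k-x^*$ orthogonal to $U$ acts on the residuals like independent Gaussian noise. When this component is large, it scatters the corrupt rows over many ranks, and few of them land in the band. When it is small, the band may be entirely corrupt. However, almost every row is nearly orthogonal to $U$, so even the corrupt steps make this component grow.

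#### 4.1.1 Comparison to previously established bounds

The right side of (1) is at most $2$, so (1) forces $\beta<(1-q)w^2/q^2$. Since $\sigma^2_{q-\beta,\min}(A)\leq qm/n$, condition (2) forces $\beta<w/n$. In Theorem 1 the admissible $\beta$ depends on neither $w$ nor $n$.

Narrowing the band also improves the rate, because $\Gamma$ increases to $z_q^2$ as $q_0\uparrow q$. For the quantiles $q_0=0.6$ and $q=0.8$ used in [2], $\Gamma\approx1.11$, while $z_{0.8}^2\approx1.64$.

The factor $n$ in the horizon cannot be removed. If $\varepsilon=Ah$, then dqRK started at $x^*+h$ never moves, and $\varepsilon_{(\beta m+1)}^2\leq2\|h\|^2/(\beta n)$.

These gains require a stronger hypothesis on $A$ than those in [1, 2]. We have not optimized the exponents, and they are far too large to cover matrices of the size tested in [2]. In particular, Theorem 1 does not address a band consisting of a single row.

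### 4.2 Limits of the Result

**Proposition 1.** *Let $A,q_0,q,\omega$ be as in Theorem 1, and let $\eta=0$.*

*(a) If $\beta\geq w$ and the corruption at iteration $k$ may depend on $x_k$, it can be chosen so that, surely,*
$$\|x_k-x^*\|^2\geq\left(1+\frac{3}{16n}\right)^k\|x_0-x^*\|^2 .$$

*(b) If $\beta>1-q$, then for every $M>0$ there is a fixed corruption such that $\mathbb E\|x_k-x^*\|^2+\mathbb E\|x_{k+1}-x^*\|^2\geq M^2/(4m)$ for all $k$.*

*(c) If $\varepsilon=0$, then $\mathbb E\|x_k-x^*\|^2\geq(1-(1+\omega)\Gamma/n)^k\|x_0-x^*\|^2$.*

Parts (b) and (c) show that the corruption level in Theorem 1 is optimal up to a constant, and that the rate is optimal up to a factor $1+O(\sqrt\omega)$. Part (a) shows that the ratio between the tolerable levels of fixed and time-varying corruption is unbounded as $w\to0$.

The first step of (a) uses a single corruption vector. Thus the error can increase under a fixed corruption, and the prefactor in Theorem 1 cannot be replaced by $1$. Sustained growth requires frequent changes. Suppose $\eta=0$, $\beta\leq\omega(1-q)$, and the corruption is chosen anew only every $n$ iterations. By Theorem 1 and $\Gamma>4/9$, each such block multiplies the expected squared error by at most $\frac54e^{-1/3}<0.9$.

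Finally, the accuracy to which the rows are Gaussian must depend on $w$.

**Theorem 2** (A Trap for dqRK). *Let $1/2\leq q_0<q<1$, $w\leq c(1-q)$, $n\geq C/w$ and $m\geq Cn/w^2$. There are a $5w$-Gaussian matrix $A$, a fixed corruption with $\|\xi\|_0=4wm$, and a point $x_0\neq x^*$ such that, with $\eta=0$, every run of dqRK satisfies $\|x_k-x^*\|=\|x_0-x^*\|$ for all $k$.*

## 5 Proofs

We use the following standard consequences of the Gaussian tail bounds. If $t\in[1/2,1)$, $z=z_t$ and $\kappa=1-t$, then
$$z>\tfrac23,\qquad z^2\leq2\log(1/\kappa)\leq Cz^2,\qquad cz\kappa\leq\varphi(x)\leq Cz\kappa\quad\text{for }|x-z|\leq 1/z.\tag{3}$$

### 5.1 Proof of the Narrow-Band Error Horizon (Theorem 1)

Assume the hypotheses of Theorem 1, and write $\delta=\tau^{32}$ and $\nu=\varepsilon_{(\beta m+1)}$. No constant below depends on $\omega_0$, which we decrease finitely many times. By (3),
$$\tfrac49<\Gamma\leq z_q^2\leq z_q^2/w\leq2\omega/\tau.\tag{4}$$
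For a point $x$, put $e=x-x^*$, $s=\|e\|/\sqrt n$ and $r_i=\langle a_i,e\rangle-\varepsilon_i$, and let $B$ be the band at $x$. Selecting $j\in B$ produces the error $e^+=e-r_ja_j$.

Lemma 1 gives crude bounds on the band, and Lemma 2 constructs $U$. Lemma 3 analyzes an exactly Gaussian model of the residuals, and Lemma 4 transfers that analysis to $A$. Lemma 5 then exhibits a function comparable to $\|e\|$ that does contract in expectation.

**Lemma 1.** *For every $x$ the following hold.*

1. $\max_{j\in B}|r_j|\leq C(z_qs+\nu)$ *and* $\mathbb E_{j\in B}\,r_j^2\leq C(\Gamma s^2+\nu^2)$.
2. *If $\nu\leq s/4$, then $|r_j|\geq s/4$ for all $j\in B$.*
3. $\mathbb E_{j\in B}\,n\langle a_j,u\rangle^2\leq2/w$ *for every unit vector $u$.*

*Proof.* For $t\in[q_0,q]$, the fraction of rows with $|r_i|>(z_t+1)s+\nu$ is at most
$$\mathbb P(|G|>z_t+1)+\delta+\beta\leq e^{-1/2}(1-t)+2\omega(1-q)\leq1-t.$$
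So the residual of rank $\lceil tm\rceil$ has magnitude at most $(z_t+1)s+\nu$. Taking $t=q$ gives the first bound in (1). Squaring and averaging over $t$ gives the second.

If $\nu\leq s/4$, the fraction of rows with $|r_i|<s/4$ is at most $\mathbb P(|G|\leq1/2)+\delta+\beta<1/2$, which gives (2). Item (3) follows from $\|Au\|^2\leq2m/n$ and $|B|=wm$. ∎

**Lemma 2.** *Let $\theta=\tau^{15}$. There is a subspace $U$, depending only on $A$ and $\varepsilon$, with $1\leq\dim U\leq25\theta^{-3}$, such that*
$$\left|\mathbb E_{i\in[m]}\,\mathbf 1\{\varepsilon_i\leq t_0\}\,\mathbf 1\{\sqrt n\langle a_i,u\rangle\leq t_1\}\left(\mathbf 1\{\sqrt n\langle a_i,v\rangle\leq t_2\}-\Phi(t_2)\right)\right|\leq\theta\tag{5}$$
*for all unit vectors $u\in U$ and $v\perp U$ and all real $t_0,t_1,t_2$.*

*Proof.* List the rows by increasing $\varepsilon_i$. Each set $\{i:\varepsilon_i\leq t_0\}$ is an initial segment of the list. It differs by at most $\theta m/2$ rows from an initial segment of length $\lceil l\theta m/2\rceil$ for some integer $0\leq l\leq2/\theta$. Call these segments *standard*. There are at most $3/\theta$ of them.

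Let $U_0$ be any line through the origin. If (5) fails for $U_{l-1}$, choose witnesses $u,v,t_0,t_1,t_2$, put $U_l=U_{l-1}\oplus\mathbb Rv$, and define
$$f_l(g)=\pm\mathbf 1\{\langle g,u\rangle\leq t_1\}\left(\mathbf 1\{\langle g,v\rangle\leq t_2\}-\Phi(t_2)\right).$$
Since $|f_l|\leq1$, we can choose the sign and a standard segment $J_l$ so that
$$\mathbb E_{i\in[m]}\mathbf 1\{i\in J_l\}f_l(\sqrt na_i)>\theta/2.$$

Let $g\sim\mathcal N(0,I_n)$ and $l'<l$. The projection of $g$ onto $U_{l-1}$ determines $f_{l'}(g)$, and $f_l(g)$ has conditional mean zero given this projection. Hence $\mathbb Ef_{l'}(g)f_l(g)=0$. The product $f_{l'}f_l$ is a combination, with coefficients in $[-1,1]$, of four indicators of intersections of at most four half-spaces. Its average over the points $\sqrt na_i$ is therefore at most $4\delta$.

Suppose $p$ steps use the same segment $J$. Summing over these steps and applying Cauchy–Schwarz gives
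$$\frac{p^2\theta^2}{4}\leq\mathbb E_{i\in[m]}\Big(\sum_{l:J_l=J}f_l(\sqrt na_i)\Big)^2\leq p+4\delta p^2\leq p+\frac{p^2\theta^2}{8}.$$
Thus $p\leq8\theta^{-2}$, and the construction stops within $24\theta^{-3}$ steps. ∎

The next lemma conditions on a single value of the residual. This is why the final estimates do not involve $w$.

**Lemma 3.** *Let $X$ and $Z$ be standard normal, and let $\tilde\varepsilon$ be a random variable such that $Z$ is independent of $(X,\tilde\varepsilon)$. Let $\alpha\geq0$ and $\rho>0$ satisfy $\alpha^2+\rho^2=1$, and put $R=\alpha X+\rho Z-\tilde\varepsilon$. Let $t\in[1/2,1)$ and suppose that*
$$\mathbb P(|\tilde\varepsilon|>\omega/z_t)\leq\omega(1-t).$$
*Then the $t$-quantile $Q_t$ of $|R|$ satisfies $|Q_t-z_t|\leq C\omega/z_t$, and for $y=\pm Q_t$,*
$$\big|\mathbb E[X\mid R=y]-\alpha y\big|+\big|\mathbb E[Z\mid R=y]-\rho y\big|\leq C\sqrt\omega/\rho.\tag{6}$$

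*Proof.* Write $z=z_t$, $\kappa=1-t$ and $\mathcal C=\{|\tilde\varepsilon|>\omega/z\}$. Off $\mathcal C$, the variable $R$ is within $\omega/z$ of the standard normal $\alpha X+\rho Z$. By (3), moving the threshold in $\mathbb P(|G|>z)=\kappa$ by $\pm C\omega/z$ changes this probability by more than $\omega\kappa$ when $C$ is large. The bound on $Q_t$ follows.

By symmetry it suffices to treat $y=Q_t$. Note that $\varphi(y)\geq cz\kappa$. Put
$$Z_y=\frac{y+\tilde\varepsilon-\alpha X}{\rho},\qquad D=\frac{\varphi(Z_y)}{\rho}.$$
The density of $R$ at $y$ is $I_0=\mathbb ED$, and
$$\mathbb E[f(X,Z)\mid R=y]=\mathbb E[f(X,Z_y)D]/I_0.$$
Let $h=K\omega/z$, where $K$ is a large absolute constant fixed before $\omega_0$.

*Case 1: $\rho\geq h$.* The left side of (6) equals $(|I_1|+|I_2|)/I_0$, where
$$I_1=\mathbb E[(X-\alpha y)D],\qquad I_2=\mathbb E[(Z_y-\rho y)D].$$
Let $I_0',I_1',I_2'$ be the same quantities with $\tilde\varepsilon$ replaced by $\varepsilon'=\tilde\varepsilon\,\mathbf 1_{\mathcal C^c}$. Both $D$ and $|Z_y|D$ are at most $1/\rho$. The Gaussian tail of $X$ and (3) give
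$$\mathbb E|X|\mathbf 1_{\mathcal C}\leq C\omega\kappa\sqrt{\log(1/(\omega\kappa))}\leq C\sqrt\omega\,z\kappa.$$
Consequently,
$$|I_0-I_0'|\leq\frac{\omega\kappa}{\rho}\leq\frac{C\varphi(y)}{K},\qquad|I_1-I_1'|+|I_2-I_2'|\leq\frac{C\sqrt\omega\,\varphi(y)}{\rho}.\tag{7}$$

Let $\mathbb P^0$ be the probability measure with density $\varphi((y-\alpha X)/\rho)/(\rho\varphi(y))$ relative to $\mathbb P$. Under $\mathbb P^0$ we have $X=\alpha y+\rho G$ with $G$ standard normal. Substitution gives
$$\frac{I_0'}{\varphi(y)}=\mathbb E^0\Lambda,\qquad\frac{I_1'}{\varphi(y)}=\mathbb E^0[\rho G\Lambda],\qquad\frac{I_2'}{\varphi(y)}=\mathbb E^0\Big[\Big(\frac{\varepsilon'}{\rho}-\alpha G\Big)\Lambda\Big],$$
where
$$\Lambda=\exp\left(-\varepsilon'y+\frac{\alpha\varepsilon'G}{\rho}-\frac{\varepsilon'^2}{2\rho^2}\right).$$
Set $\lambda=\omega+\omega/(z\rho)$, so that $\lambda\leq\omega+1/K\leq1$. Then $|\log\Lambda|\leq C\lambda(1+|G|)$, whence $\mathbb E^0(\Lambda-1)^2\leq C\lambda^2$. Since $\mathbb E^0G=0$ and $|\varepsilon'|/\rho\leq\lambda$, the three ratios are $1+O(\lambda)$, $O(\lambda)$ and $O(\lambda)$.

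Together with (7), this gives $I_0\geq\varphi(y)/2$ for large $K$. As $\lambda\leq C\omega/\rho$, it also gives $|I_1|+|I_2|\leq C\sqrt\omega\,\varphi(y)/\rho$. This proves (6).

*Case 2: $\rho<h$.* Here $z\rho\leq K\omega\leq1/4$, so $\alpha^2\geq1/2$. If $|x-y|\leq h$, then $|x-z|\leq1/z$, and the density of $\alpha X$ at $x$ is at least
$$\varphi(x)e^{-x^2\rho^2/(2\alpha^2)}\geq cz\kappa,$$
with $c$ independent of $K$. Hence $\mathbb P(|\alpha X-y|\leq h)\geq2cK\omega\kappa\geq2\omega\kappa$ for large $K$. Removing $\mathcal C$, we find that $|Z_y|\leq2h/\rho$ with probability at least $\omega\kappa$. Therefore $I_0\geq\omega\kappa\,\varphi(2h/\rho)/\rho$, and
$$\frac{D}{I_0}\leq e^{\ell-Z_y^2/2},\qquad\ell:=\log\frac1{\omega\kappa}+\frac{2h^2}{\rho^2}.$$
It follows that $\mathbb E[e^{(X^2+Z^2)/4}\mid R=y]\leq e^\ell\,\mathbb Ee^{X^2/4}=\sqrt2e^\ell$. By Jensen's inequality, $\mathbb E[X^2+Z^2\mid R=y]\leq4\ell+2$. Using (3) and $h/\rho>1$, the left side of (6) is at most
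$$C(\sqrt\ell+z)\leq C\left(z+\sqrt{\log(1/\omega)}\right)\frac h\rho\leq\frac{C\sqrt\omega}{\rho}.\qquad∎$$

From now on, fix $U$ as in Lemma 2 and let $P$ be the orthogonal projection onto $U^\perp$. Multiplying $e$ and $\varepsilon$ by the same positive number preserves both $B$ and (5). So when $e\neq0$ we may normalize $s=1$ and write
$$e=\sqrt n(\alpha u+\rho v),\qquad\alpha,\rho\geq0,\qquad\alpha^2+\rho^2=1,$$
with unit vectors $u\in U$ and $v\perp U$. Setting $X_i=\sqrt n\langle a_i,u\rangle$ and $Y_i=\sqrt n\langle a_i,v\rangle$, we have $r_i=\alpha X_i+\rho Y_i-\varepsilon_i$.

**Lemma 4.** *If $s=1$, $\nu\leq\omega/z_q$ and $\rho\geq\tau$, then*
$$\begin{aligned}\mathbb E_{j\in B}\,r_j^2&=\Gamma\,(1+O(\omega)),\\ \mathbb E_{j\in B}\,r_jX_j&=\Gamma\,(\alpha+O(\sqrt\omega/\rho)),\\ \mathbb E_{j\in B}\,r_jY_j&=\Gamma\,(\rho+O(\sqrt\omega/\rho)).\end{aligned}$$

*Proof.* *Step 1: the model.* Let $i$ be uniform on $[m]$. Couple a standard normal $X$ monotonically with $X_i$. The events $\{X\leq t_1\}$ and $\{X_i\leq t_1\}$ are then nested, and their probabilities differ by at most $\delta$. Put $\tilde\varepsilon=\varepsilon_i$, let $Z$ be an independent standard normal, and define $R$ as in Lemma 3. That lemma applies for every $t\in[q_0,q]$.

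Let $\tilde{\mathcal E}=\{Q_{q_0}<|R|\leq Q_q\}$. For $F\in\{R,X,Z\}$,
$$\mathbb E[RF\mid\tilde{\mathcal E}]=\frac1w\int_{q_0}^q\mathbb E\big[RF\,\big|\,|R|=Q_t\big]\,dt.$$
The integrand is a convex combination of the two numbers $y\,\mathbb E[F\mid R=y]$ with $y=\pm Q_t$. By Lemma 3 and $z_t>2/3$, the three claimed estimates hold for $\mathbb E[R^2\mid\tilde{\mathcal E}]$, $\mathbb E[RX\mid\tilde{\mathcal E}]$ and $\mathbb E[RZ\mid\tilde{\mathcal E}]$. It remains to show that these are within $C\omega$ of the corresponding averages over $B$.

*Step 2: a coupling.* By (5), the joint distribution functions of $(\varepsilon_i,X_i,Y_i)$ and $(\tilde\varepsilon,X,Z)$ differ by at most $\theta+\delta\leq2\tau^{15}$. Partition $\mathbb R$ into $(-\infty,-1/\tau]$, $(1/\tau,\infty)$, and $O(\tau^{-4})$ intervals $(a,a']$ of length at most $\tau^3$. This partitions $\mathbb R^3$ into $O(\tau^{-12})$ boxes. The probabilities that the two laws assign to any box differ by at most $16\tau^{15}$.

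We may therefore couple $i$ and $(\tilde\varepsilon,X,Z)$ afresh, preserving both laws, so that the two triples lie in the same box with probability $1-O(\tau^3)$. Let $\mathcal G$ be the event that they do and that $|X|,|Z|\leq1/(5\tau)$. Then $\mathbb P(\mathcal G^c)\leq C\tau^3$. On $\mathcal G$ we have $|X_i-X|,|Y_i-Z|\leq\tau^3$, and
$$\text{either}\quad|r_i-R|\leq3\tau^3\quad\text{or}\quad\min(|r_i|,|R|)\geq\frac1{2\tau}>Q_q.\tag{8}$$

*Step 3: the bands nearly agree.* For $t\in\{q_0,q\}$, let $\mathcal L$ be the event that row $i$ has rank at most $tm$, and let $\tilde{\mathcal L}=\{|R|\leq Q_t\}$. Both have probability $t$, so $\mathbb P(\mathcal L\setminus\tilde{\mathcal L})=\mathbb P(\tilde{\mathcal L}\setminus\mathcal L)$.

The events $\mathcal L$ and $\{|r_i|\leq Q_t\}$ are nested. By (8), one of the two set differences is therefore contained in
$$\mathcal G^c\cup\big\{\,\big||R|-Q_t\big|\leq3\tau^3\big\}.$$
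The density of $|R|$ is at most $1/\rho\leq1/\tau$, so both differences have probability $O(\tau^2)$. With $\mathcal E=\{i\in B\}$, the event $\mathcal G^c\cup(\mathcal E\triangle\tilde{\mathcal E})$ thus has probability $O(\tau^2)$.

We have $|r_i|\mathbf 1_{\mathcal E}\leq Cz_q$ by Lemma 1, $|R|\mathbf 1_{\tilde{\mathcal E}}\leq Cz_q$ by Lemma 3, and $\mathbb EX_i^2\leq2$. By Cauchy–Schwarz, the exceptional event contributes $O(z_q\tau)$ to each of $\mathbb E[r_iX_i\mathbf 1_{\mathcal E}]$ and $\mathbb E[RX\mathbf 1_{\tilde{\mathcal E}}]$. On $\mathcal G\cap\mathcal E\cap\tilde{\mathcal E}$, (8) gives $|r_iX_i-RX|\leq C\tau^3(z_q+|X|)$.

The pairs $(r_iY_i,RZ)$ and $(r_i^2,R^2)$ are treated in the same way. In all three cases the expectations differ by at most $Cz_q^2\tau$. Dividing by $\mathbb P(\mathcal E)=\mathbb P(\tilde{\mathcal E})=w$ and using (4) gives the bound $C\omega$. ∎

The errors in Lemma 4 grow like $1/\rho$ as $e$ approaches $U$. We compensate by rewarding distance from $U$, whose expected increase is also proportional to $1/\rho$. Let $\mu=K_0\sqrt\omega$, where the absolute constant $K_0\geq1$ is chosen below, and define
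$$S(e)=\sqrt{\|Pe\|^2+\tau^2\|e\|^2},\qquad V(e)=\|e\|-\mu S(e).$$
The function $S$ is a norm with $S(e)\leq2\|e\|$. We may assume $\mu\leq1/12$. Then $V$ is $2$-Lipschitz and $(1-2\mu)\|e\|\leq V(e)\leq\|e\|$.

**Lemma 5.** *If $e\neq0$ and $\nu\leq\omega s/z_q$, then*
$$\mathbb E_{j\in B}\left[V(e^+)-V(e)\right]\leq-\frac{(1-4\mu)\Gamma}{2n}V(e),\qquad\mathbb E_{j\in B}\left[V(e^+)-V(e)\right]^2\leq\frac{\mu\Gamma}{n}V(e)^2.$$

*Proof.* Normalize $s=1$ and put $\bar\rho=\sqrt{\rho^2+\tau^2}$, so that $S(e)=\sqrt n\,\bar\rho$. Define
$$\begin{aligned}\Delta_0&=\|e^+\|^2-\|e\|^2=r_j^2-2r_j(\alpha X_j+\rho Y_j),\\ \Delta_1&=\|Pe^+\|^2-\|Pe\|^2=r_j^2\|Pa_j\|^2-2\rho\,r_jY_j,\end{aligned}$$
and let $d_0,d_1$ be their averages over $B$. By Lemma 1 and (4),
$$\mathbb E_{j\in B}(\Delta_0^2+\Delta_1^2)\leq C\tau^{-2}.\tag{9}$$
Applying Lemma 1(3) to an orthonormal basis of $U$ gives
$$\mathbb E_{j\in B}\,r_j^2(1-\|Pa_j\|^2)\leq\frac{Cz_q^2\dim U}{wn}\leq\frac{C\tau^{-46}}{n}\leq\tau.\tag{10}$$

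For $x\geq-1$ we have $1+x/2-x^2/2\leq\sqrt{1+x}\leq1+x/2$. Apply the upper bound to $\|e^+\|$ and the lower bound to $S(e^+)$. This gives
$$2\sqrt n\,[V(e^+)-V(e)]\leq\Delta_0-\frac{\mu(\Delta_1+\tau^2\Delta_0)}{\bar\rho}+\frac{\mu(\Delta_1+\tau^2\Delta_0)^2}{n\bar\rho^3}.$$
By (9), the last term has average at most $C\tau^{-5}/n\leq\tau$. Hence
$$T:=2\sqrt n\;\mathbb E_{j\in B}[V(e^+)-V(e)]\leq\Big(1-\frac{\mu\tau^2}{\bar\rho}\Big)d_0-\frac{\mu d_1}{\bar\rho}+\tau.\tag{11}$$
The coefficient of $d_0$ lies in $[1-\mu,1]$. Since $V(e)\leq\sqrt n$, the first claim follows once we show $T\leq-(1-4\mu)\Gamma$.

*Case 1: $\rho\geq\tau$.* Lemma 4 and (10) provide an absolute constant $C_1\geq1$, independent of $K_0$, with
$$d_0\leq-\Gamma+\frac{C_1\sqrt\omega\,\Gamma}{\rho},\qquad d_1\geq\Gamma\left(1-2\rho^2-C_1\sqrt\omega\right).$$
As $\rho\leq\bar\rho\leq\sqrt2\rho$ and $\omega$ is small, (11) yields
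$$T\leq-(1-\mu)\Gamma+\frac{C_1\sqrt\omega\,\Gamma}{\rho}-\frac{\mu\Gamma}{2\rho}+2\mu\Gamma+\tau.$$
Choose $K_0=2C_1$. The two terms containing $1/\rho$ cancel, and $\tau\leq\mu\Gamma$, so $T\leq-(1-4\mu)\Gamma$.

*Case 2: $\rho<\tau$.* Lemma 1, (4) and (10) give
$$|d_0|\leq\frac{Cz_q^2}{w}\leq\frac{C\omega}{\tau},\qquad d_1\geq\frac1{16}-\tau-\frac{C\tau z_q}{\sqrt w}\geq\frac1{32}.$$
Since $\bar\rho\leq2\tau$ and $\mu\geq\sqrt\omega$, it follows from (11) and (4) that
$$T\leq\frac{C\omega-\mu/64}{\tau}\leq-\frac{2\omega}{\tau}\leq-\Gamma.$$

For the second claim, note that $|V(e^+)-V(e)|\leq|\Delta_0|/\sqrt n+2\mu|r_j|$. By (9) and Lemma 1(1), its mean square is at most $C\tau^{-2}/n+C\mu^2\Gamma\leq\mu\Gamma/4$. Finally, $V(e)^2\geq n/4$. ∎

*Proof of Theorem 1.* Because $\varepsilon$ is fixed, the same function $V$ serves at every iteration. Put
$$L=\frac{z_q\nu\sqrt n}{\omega},\qquad\Psi(e)=\max(V(e)-L,0)^2,\qquad\gamma=\frac{(1-6\mu)\Gamma}{n}\in(0,1).$$

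Suppose first that $V=V(e)>L$. Then $\|e\|>L$, so Lemma 5 applies. Using $\Psi(e^+)\leq(V(e^+)-L)^2$ and then $V^2\leq2V(V-L)+L^2$, we obtain
$$\begin{aligned}\mathbb E_{j\in B}\Psi(e^+)&\leq\Psi(e)-\frac{(1-4\mu)\Gamma}{n}V(V-L)+\frac{\mu\Gamma}{n}V^2\\&\leq\Psi(e)-\gamma V(V-L)+\frac{\mu\Gamma}{n}L^2\\&\leq(1-\gamma)\Psi(e)+C\gamma L^2.\end{aligned}$$

Suppose instead that $V(e)\leq L$. Then $\Psi(e)=0$ and $s,\nu\leq2L/\sqrt n$. Since $V$ is $2$-Lipschitz, $\Psi(e^+)\leq4r_j^2$. Lemma 1(1) gives $\mathbb E_{j\in B}\Psi(e^+)\leq C\gamma L^2$.

The same recursion therefore holds at every point, and induction gives
$$\mathbb E\Psi(x_k-x^*)\leq(1-\gamma)^k\|x_0-x^*\|^2+CL^2.$$
Moreover,
$$\|e\|^2\leq\frac{(\sqrt{\Psi(e)}+L)^2}{(1-2\mu)^2}\leq(1+C\mu)\Psi(e)+\frac{CL^2}{\mu}.$$
Substituting the values of $\mu$ and $L$ completes the proof. ∎

### 5.2 Proof of the Random Matrix Bound (Corollary 1)

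**Lemma 6.** *Let the rows of $A$ be independent and uniform on the unit sphere, with $n\geq8$ and $m\geq Cn$. With probability at least $1-3e^{-n}$, we have $\sigma_{\max}^2(A)\leq3m/(2n)$ and $A$ is $C(\sqrt{n/m}+1/n)$-Gaussian.*

*Proof.* The vectors $\sqrt na_i$ are isotropic and subgaussian with an absolute constant. By [15, Theorem 4.6.1], $\sqrt n\,\sigma_{\max}(A)\leq\sqrt m+C\sqrt n$ with probability at least $1-2e^{-n}$.

Intersections of at most four half-spaces form a class of VC dimension $O(n)$. By [15, Theorem 8.3.23], the largest difference between empirical and true probabilities over this class has expectation at most $C\sqrt{n/m}$. By the bounded differences inequality, it exceeds its expectation by more than $\sqrt{n/m}$ with probability at most $e^{-2n}$.

Each set in the class depends only on a four-dimensional projection. By [6], any four orthonormal coordinates of $\sqrt na_1$ are within $14/(n-7)$ of $\mathcal N(0,I_4)$ in total variation. ∎

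Under the hypotheses of Corollary 1, $C(\sqrt{n/m}+1/n)\leq2C\tau^{33}\leq\tau^{32}$. The corollary now follows from Theorem 1.

### 5.3 Proof of the Lower Bounds (Proposition 1)

Write $e_k=x_k-x^*$.

(a) Let $B$ be the band at $x_k$ for the uncorrupted system. Set $\xi_j=2\langle a_j,e_k\rangle$ for $j\in B$, and $\xi_j=0$ otherwise. This reverses the signs of the residuals in $B$ and preserves all magnitudes, so the band is unchanged. The step is $e_{k+1}=e_k+\langle a_j,e_k\rangle a_j$. By Lemma 1(2), applied to the uncorrupted system,
$$\|e_{k+1}\|^2=\|e_k\|^2+3\langle a_j,e_k\rangle^2\geq\Big(1+\frac{3}{16n}\Big)\|e_k\|^2.$$

(b) Let $\xi_i=M$ on $\beta m$ rows. If $\|e_k\|<M/2$, these rows have the largest residuals, so the row of rank $qm$ is corrupt. It is selected with probability at least $1/m$, in which case $\|e_{k+1}\|\geq M$. Otherwise $\|e_k\|^2\geq M^2/4$. Taking expectations gives the claim.

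(c) Here $\|e^+\|^2=\|e\|^2-r_j^2$. For $t\in[q_0,q]$, at least $tm$ rows satisfy $|r_i|\leq z_{t+\delta}s$. By (3), $z_{t+\delta}\leq z_t+C\delta/(1-q)$, so $z_{t+\delta}^2\leq(1+\omega)z_t^2$. Averaging over $t$ gives $\mathbb E_{j\in B}r_j^2\leq(1+\omega)\Gamma\|e\|^2/n$, and the claim follows by induction. ∎

### 5.4 Proof of the Trap Construction (Theorem 2)

Take $x^*=0$, and put
$$t=\frac{q_0-5w/2}{1-4w},\qquad z=z_t,\qquad d=\Big\lfloor\frac{n}{z^2+2}\Big\rfloor.$$
For small $c$ we have $t>0$ and $1-t\geq\frac34(1-q)$. Hence $z^2\leq3/(1-q)$ and $n(1-q)/8\leq d\leq n/2$. Let $\mathcal Q$ consist of the $2^d$ points
$$\Big(\underbrace{\pm\tfrac z2,\dots,\pm\tfrac z2}_{d},\,0,\dots,0,\,\sqrt{n-dz^2/4}\Big),$$
each of which has norm $\sqrt n$.

By Lemma 6 there is a $(w/2)$-Gaussian matrix $A_0$ with $(1-4w)m$ rows and $\sigma^2_{\max}(A_0)\leq3m/(2n)$. We may also require $|\langle a_i,x\rangle|\neq z$ for all its rows and all $x\in\mathcal Q$, since this holds almost surely. Give these rows the correct right-hand side $0$.

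Append $2wm$ pairs of corrupt equations. One equation in each pair sets the $l$-th coordinate to $z/2$ and the other sets it to $-z/2$, with $l$ cycling through $1,\dots,d$. The appended block has squared spectral norm
$$2\Big\lceil\frac{2wm}{d}\Big\rceil\leq\frac{32wm}{n(1-q)}+2\leq\frac{m}{2n}.$$
It makes up a fraction $4w$ of the rows, so the full matrix $A$ is $5w$-Gaussian.

Fix $x\in\mathcal Q$. The number of rows of $A_0$ with residual magnitude below $z$ lies between $(q_0-3w)m$ and $(q_0-2w)m$. In each appended pair, one residual is $0$ and the other has magnitude $z$. The $2wm$ rows with residual magnitude exactly $z$ therefore occupy consecutive ranks, beginning no later than $q_0m+1$ and ending no earlier than $qm$.

The band thus consists entirely of such rows. Projecting onto one of them reverses the sign of one of the first $d$ coordinates of $x$, so the next iterate again lies in $\mathcal Q$. Any $x_0\in\mathcal Q$ proves the theorem. ∎
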